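# Network dismantling by rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most attacks on a network rank its nodes and remove them in that order. We bound how far such an attack must fall short of optimal dismantling on random graphs with $N$ nodes; all statements hold with high probability. On a uniformly random graph with arbitrary prescribed degrees, every ranking obeys a sum rule. It follows that decycling and dismantling into large sub-extensive components cost the same up to $o(N)$, however heavy the tail of the degrees. On a random cubic graph, every ranking leaves, at some budget, a component $N^{0.30}$ times larger than the optimum for that budget. The same holds with a smaller positive exponent on Erdős–Rényi graphs of average degree $1<d\le 2.15$. For line graphs of random cubic graphs we find the exact exponent: the best ranking loses a factor $N^{1/e+o(1)}$.

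## I. Introduction

An attacker who may delete $s$ of the $N$ nodes of a graph $G$, or a health authority that may vaccinate them, wants the largest remaining component to be small. Write $C^*(s)$ for the smallest size that can be reached.

In practice this problem is seldom solved afresh for each budget $s$. One orders the nodes, for instance by degree [2], collective influence [3] or degree in the 2-core [4], and judges the order by the curve it produces [5]. We call any ordering $\pi$ of the nodes a *ranking*, and write $C_\pi(s)$ for the size of the largest component once its first $s$ nodes are removed. Adaptive scores and greedy reinsertion also produce rankings, and we put no limit on computing time. Budgets are rounded down, and an empty graph is assigned component size 1.

Braunstein, Dall'Asta, Semerjian and Zdeborová [1] concluded that dismantling is collective, so that a good set cannot be read as a list of good nodes. Their evidence was numerical. On an Erdős–Rényi graph their Min-Sum algorithm removed 17.8% of the nodes, whereas ranking the nodes by their frequency in its solutions required 20.1%.

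Such an experiment excludes one ranking. At a fixed budget no experiment can exclude all of them, because an optimal set can be placed first. The question is whether one ranking can serve every budget. We therefore study the *price of ranking*
$$P(G)=\min_\pi\ \max_s\ \frac{C_\pi(s)}{C^*(s)} .$$
It never exceeds $\sqrt N$: place first an optimal set for the least $s$ with $C^*(s)\le\sqrt N$. We show that it is already a power of $N$ on ordinary random graphs.

The closest rigorous work is by Janson and Thomason [6]. For sparse Erdős–Rényi and random regular graphs, they showed that reaching components of size $C$, with $1\ll C\ll N$, costs asymptotically as much as destroying all cycles. Ref. [1] obtains this equivalence for degree distributions with a second moment, letting $C\to\infty$ after $N\to\infty$. The decycling number of a random cubic graph is $N/4+O(1)$ [7]. The critical behaviour of particular removal protocols has been studied numerically [8]. Nested solutions are a standard topic for other optimization problems, where the constant $e$ also arises [9]. We know of no earlier bound on their price for dismantling random graphs.

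Throughout, $\lg=\log_2$, and "whp" means with probability tending to one as $N\to\infty$.

## II. Main contribution

The argument has three parts.

1. **A sum rule.** For any degree sequence, the area under the curve $\lg(N/C_\pi(s))$, up to the decycling threshold, is $O(N)$ for all rankings at once.
2. **A converse.** Near the threshold, on the graphs listed below, every staircase-shaped curve of small enough area is achieved by some ranking.
3. **A comparison.** A set designed for one budget can spend the whole area there, while a ranking must share it among all budgets.

This gives the following prices, whp.

| Random graph on $N$ nodes | Price of ranking |
|---|---|
| Erdős–Rényi, $1<d\le2.15$ | at least $N^{\gamma(d)}$, with $\gamma(d)>0$ |
| cubic | between $N^{0.30}$ and $N^{0.43}$ |
| line graph of a cubic graph | $N^{1/e+o(1)}$ |

These losses occur within $O(N/\lg N)$ of the threshold, and they persist if the ranking is granted $o(N/\lg N)$ extra removals. A loss by any prescribed constant factor persists even with a sufficiently small linear number of extra removals.

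The impossibility proofs use the classical switching and pairing methods [10]. The construction repeatedly extracts small subgraphs that are rich in cycles. It is in the spirit of the Erdős–Pósa argument [11] and of work on small dense subgraphs [12], but needs the sharp constant in the Moore-type bound of Lemma 9.

## III. The relation between rankings and decycling

Let $D$ be the minimum size of a decycling set of $G$. Let $D_C$ be the minimum size of a set whose removal leaves components of at most $C$ nodes. In the notation of [1], $D=N\theta_{\rm dec}(G)$ and $D_C=N\theta_{\rm dis}(G,C)$.

**Theorem 1 (sum rule).** *Let $G$ be uniformly distributed among the simple graphs on $N$ nodes with any given graphical degree sequence. With probability at least $1-2^{-N}$, every ranking satisfies*
$$\sum_{s=0}^{D-1}\lg\frac{N}{C_\pi(s)}\le 45N. \tag{1}$$

The proof is in Appendix A. By conditioning on the degrees, the theorem also covers Erdős–Rényi graphs.

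**Corollary 2.** *For the same graphs and with the same probability, all integers $1\le C<N$ satisfy*
$$D-\frac{45N}{\lg(N/C)}\ \le\ D_C\ \le\ D+\frac N{C+1}.$$

*Proof.* For the lower bound, apply (1) to a ranking that starts with an optimal $C$-dismantling set. The upper bound holds because a forest can be $C$-dismantled by removing at most a fraction $1/(C+1)$ of its nodes [6, Lemma 2]. ∎

Thus $D_C=D+o(N)$ whenever $1\ll C\ll N$, and the second-moment hypothesis of [1] can be dropped entirely. A heavy-tailed degree sequence cannot, by itself, create an extensive gap between the two problems.

## IV. Dismantling below the decycling threshold

### A. Describing an attack by a staircase

We examine the threshold at a resolution $L=L(N)$ with $L_0\le L\le\lg N$. In each statement below, $L_0$ is a sufficiently large constant depending on the other fixed parameters. Constant $L$ describes small extensive components, and $L=\lg N$ describes components whose size is a power of $N$.

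A *staircase* consists of fixed numbers $0=\lambda_0<\lambda_1<\dots<\lambda_k<1$ and $\tau_1>\dots>\tau_k>\tau_{k+1}=0$. Its *area* is
$$A=\sum_{j=1}^k(\lambda_j-\lambda_{j-1})\tau_j=\sum_{j=1}^k\lambda_j(\tau_j-\tau_{j+1}).$$
A ranking *follows* the staircase around a threshold $s_c$ if
$$C_\pi(s_c-\tau_jN/L)\le N2^{-\lambda_jL}\qquad(1\le j\le k). \tag{2}$$
We use the same definition for rankings of edges. A ranking that satisfies (1) cannot follow a staircase of area greater than 45 around $D$.

### B. Staircases that can be followed

For a graph $H$, let $v(H)$ and $e(H)$ count its nodes and edges, and let $\beta(H)$ be its cyclomatic number. Its *excess* $x(H)$ is the value of $e-v$ on its 2-core. The excess is at most $\beta(H)$, and cannot increase on passing to a subgraph.

**Proposition 3.** *Fix $M,c>0$ and a staircase of area $A$. Let $H$ be any graph with $v(H),e(H)\le MN$ and $x(H)\ge cN$.*

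*(a) If $A<c/4$, some ranking of the nodes follows the staircase around $x(H)/2$.*

*(b) If $A<c$ and $H$ has maximum degree at most three, some ranking of the edges follows it around $x(H)$.*

The construction, in Appendix C, isolates small components with many cycles and postpones breaking those cycles.

### C. Staircases that cannot be followed

For cubic graphs the constant in the sum rule can be sharpened.

**Proposition 4.** *Let $G$ be a uniformly random cubic graph on $\nu N$ nodes, where $\nu\in\{1,2/3\}$. Fix a staircase of area $A$. Call subgraphs $H_1\supseteq\dots\supseteq H_k$ of $G$ a chain if, for every $j$, $\beta(H_j)\ge\tau_jN/L$ and each component of $H_j$ has at most $N2^{-\lambda_jL}$ nodes.*

*(a) If $A>\nu/2$, whp there is no chain.*

*(b) If $\nu=1$ and $A>0.2952$, whp there is no chain in which $H_1$ is induced.*

The proof is in Appendix B.

### D. From areas to the price of ranking

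We say that *rankings lose the exponent $\gamma$* on a random graph if there are constants $\eta>0$ and $L_0$ with the following property. For every $L_0\le L\le\lg N$, whp every ranking has a budget $s$ at which
$$C_\pi(s+\eta N/L)>2^{\gamma L}\,C^*(s). \tag{3}$$
Taking $L=\lg N$ gives $P(G)\ge N^\gamma$.

**Lemma 5.** *Let $0<a\le b$. Suppose that, around some threshold $s_c$, each staircase of area less than $a$ is whp followed by some ranking, and each staircase of area greater than $b$ is whp followed by none. Then rankings lose every positive exponent $\gamma<e^{-b/a}$. Moreover, for every $\gamma>e^{-a/b}$, whp $P(G)\le N^\gamma$.*

*Proof.* Let $0<\gamma<e^{-b/a}$, so that $a\int_\gamma^1d\mu/\mu>b$. Choose $a'<a''<a$ and $\gamma=\mu_0<\dots<\mu_k<1$ with
$$a'\sum_{j=1}^k\frac{\mu_j-\mu_{j-1}}{\mu_j}>b .$$
Put $\eta=a''-a'$ and $s_j=s_c-a''N/(\mu_jL)$. The one-step staircase $(\lambda,\tau)=(\mu_j,a''/\mu_j)$ has area $a''<a$. Hence whp $C^*(s_j)\le N2^{-\mu_jL}$ for all $j$.

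A ranking for which (3) failed at every $s_j$ would follow the staircase $\lambda_j=\mu_j-\gamma$, $\tau_j=a'/\mu_j$. Its area exceeds $b$, so whp there is no such ranking.

For the second claim take $L=\lg N$ and $e^{-a/b}<\gamma'<\min(\gamma,1)$. Choose $b'>b$ with $b'\ln(1/\gamma')<a$, and a grid $\gamma'=\mu_0<\dots<\mu_{k+1}=1$ with $k\ge1$ and mesh at most $\gamma-\gamma'$. The staircase $\lambda_j=\mu_j-\gamma'$, $\tau_j=b'/\mu_j$ has area less than $a$, so whp some $\pi$ follows it.

Put $s_j=s_c-\tau_jN/L$ for $1\le j\le k$, with $s_0=0$ and $s_{k+1}=N$. Since $b'>b$, whp $C^*(s_j)\ge N^{1-\mu_j}$ for $1\le j\le k$. This also holds trivially for $j=k+1$. For $s_j\le s\le s_{j+1}$ we obtain
$$\frac{C_\pi(s)}{C^*(s)}\le\frac{N^{1-\mu_j+\gamma'}}{N^{1-\mu_{j+1}}}\le N^\gamma.\qquad∎$$

## V. Results for rankings

### A. Results on random graphs

**Theorem 6.** *On a uniformly random cubic graph, rankings lose the exponent $0.30$, and whp $N^{0.30}\le P(G)\le N^{0.43}$.*

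*Proof.* Here $x(G)=N/2$. By Proposition 3(a), every staircase of area less than $a=1/8$ can be followed around $N/4$.

Removing a node lowers $e-v$ by at most two. After at most $N/4-\tau N/L$ removals, the remaining induced subgraph therefore has $\beta\ge2\tau N/L$. Proposition 4(b) excludes all areas above $b=0.1476$. Lemma 5 applies, with $e^{-b/a}>0.307$ and $e^{-a/b}<0.429$. ∎

For other degree distributions we do not need to know $D$. Call a node *weak* if it belongs to the 2-core and has degree two or three within it.

**Theorem 7.** *Let $G$ be a random graph that is uniform conditionally on its degree sequence. Suppose that, for constants $M,c>0$, whp it has at most $MN$ edges and its weak nodes induce a subgraph of excess at least $cN$. Then rankings lose a positive exponent. In particular, this holds for Erdős–Rényi graphs of any fixed average degree $1<d\le2.15$.*

*Proof.* Take a minimum decycling set $S$, which necessarily lies in the 2-core. Let $S_0$ consist of its nodes that are not weak, and put $H=G-S_0$. All weak nodes remain in $H$, so $x(H)\ge cN$.

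Every cycle of $H$ lies in the 2-core of $G$, so removing a weak node lowers $\beta$ by at most two. Hence $x(H)\le\beta(H)\le2|S\setminus S_0|$, that is,
$$|S_0|+x(H)/2\le D .$$
Rank $S_0$ first and apply Proposition 3(a) to $H$. This shows that every area below $c/4$ can be followed around $D$. Theorem 1 excludes every area above 45, and Lemma 5 gives the first claim.

For Erdős–Rényi graphs we use two known results.

* Let $\mu>0$ solve $\mu=d(1-e^{-\mu})$. The 2-core is uniform given its degrees, and whp has $(p_k+o(1))N$ nodes of each degree $k\ge2$, where $p_k=e^{-\mu}\mu^k/k!$ (see [13]). The sum of its squared degrees is whp $O(N)$.
* In such a random graph, the nodes of degrees two and three induce a giant component whp if $2p_2+6p_3>\sum_{k\ge2}kp_k$. This is degree-dependent site percolation [14]. The node and edge counts given there yield excess $(p_3u^3/2+o(1))N$, where $u>0$ solves $2p_2+3p_3(2-u)=\sum_{k\ge2}kp_k$.

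The condition reduces to $e^\mu<1+\mu+\mu^2$. It holds for $0<\mu<1.793$, which covers $1<d\le2.15$. ∎

### B. Graphs with short cycles

The line graph of a cubic graph is 4-regular, and each of its nodes joins two triangles. Removing its nodes amounts to removing edges of the cubic graph. Here the two bounds on the area coincide.

**Theorem 8.** *Let $G$ be the line graph of a uniformly random cubic graph with $N$ edges. Around $N/3$, each staircase of area less than $1/3$ is followed by some ranking, and each staircase of area greater than $1/3$ is whp followed by none. Rankings lose every positive exponent below $1/e$, and whp*
$$P(G)=N^{1/e+o(1)}.$$

*Proof.* The cubic graph has $2N/3$ nodes and excess $N/3$. Proposition 3(b) gives all areas below $1/3$. After at most $N/3-\tau N/L$ edge removals we have $\beta\ge\tau N/L$, so Proposition 4(a) excludes all areas above $1/3$.

A connected subgraph with $v$ nodes has between $v-1$ and $3v/2$ edges. Measuring components in the line graph therefore changes their sizes by bounded factors, which an arbitrarily small change in the $\lambda_j$ absorbs. Apply Lemma 5 with $a=b=1/3$. ∎

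The optimal sets thus trace the hyperbola $\lambda\tau=1/3$. The rectangle under any one point of it already uses all the area available to a ranking.

Two questions remain open. For node removal in cubic graphs we have only bracketed the exponent; it would be $1/e$ if a single critical area exists there too. For Erdős–Rényi graphs our exponent is very small, and the proof does not reach the value $d=3.5$ used in the experiments of [1].

The remaining proofs follow. Appendix A proves the sum rule, Appendix B sharpens it for cubic graphs, and Appendix C constructs the rankings.

## Appendix A: Proof of the sum rule

Call a graph *bad* if some ranking violates (1). We rewire each bad graph in many ways without changing its degrees, and show that each resulting graph arises from few bad ones.

**Labels.** For a bad $G$, fix a violating ranking $v_1,\dots,v_N$. Write $G_s=G-\{v_1,\dots,v_s\}$ and $C(s)=C_\pi(s)$. The terms of (1) with $C(s)>(D-s)/4$ sum to at most
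$$\sum_{r=1}^N\lg(4N/r)\le N\lg(4e)<4N.$$
There is therefore a least $s_0<D$ with $C(s_0)\le(D-s_0)/4$.

For $s_0\le s<D$, give $v_{s+1}$ the label $\lfloor\lg(N/C(s))\rfloor$. These labels are non-decreasing, and their sum $\Lambda$ exceeds $40N$. Label the earlier nodes *out* and the later nodes *top*.

Let $U=V(G_{s_0})$. The *height* of a node of $U$ is its numerical label, or the largest numerical label if the node is top. The height of an edge is the smaller height of its ends. For $j$ up to the largest label, the nodes of height at least $j$ induce some $G_{s(j)}$. Its components have at most $N2^{-j}$ nodes, and exactly $D-s(j)$ numerical labels are at least $j$.

**A matching.** Insert the nodes of $U$ in reverse order. Maintain, by extension at each step, a maximal forest $F_s$ of $G_s$ and a maximal matching $M_s$ among the edges of $G_s$ outside $F_s$. The nodes $v_1,\dots,v_s$ and the ends of $M_s$ together decycle $G$. Hence $|M_s|\ge(D-s)/2$.

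Put $M=M_{s_0}$ and $b=|M|$. Then $2C(s_0)\le b\le N/2$, and
$$\sum_{f\in M}\operatorname{height}(f)\ge\sum_{j\ge1}\frac{D-s(j)}2=\frac\Lambda2. \tag{4}$$

**Rewiring.** List the $2b$ ends of $M$, grouped by component of $G[U]$. Cut the list into four consecutive blocks of sizes $\lceil b/2\rceil,\lfloor b/2\rfloor,\lceil b/2\rceil,\lfloor b/2\rfloor$. A component has at most $b/2$ nodes, so it cannot meet two non-consecutive blocks.

Replace $M$ by any matching $M'$ that pairs block 1 with block 3 and block 2 with block 4. The resulting graph $G'$ is simple and has the same degrees. Since $N^b/b!\le e^N$, the number of distinct outcomes is at least
$$b!\,2^{-b}\ge N^b\,2^{-2N}. \tag{5}$$

**Recovering $G$.** Fix $G'$, $b$ and the labels. Scan the edges of $G'[U]$ in a fixed order, maintaining clusters that start as single nodes. Skip an edge whose ends are in the same cluster. Otherwise record one bit saying whether it belongs to $M'$, and merge the two clusters if it does not.

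Clusters always lie inside components of $G[U]$, so no edge of $M'$ is skipped. At most $N+b\le3N/2$ bits are recorded. There are thus at most $2^{3N/2}$ possibilities for $M'$, and each determines $G-M$.

Next mark an end of smaller height in each edge of $M$, in at most $2^N$ ways. Since $M$ avoids all the forests $F_s$, a marked node of height $j$ has its partner in its own component of $G_{s(j)}-M$. That graph is already known, so there are at most $N2^{-j}$ candidates. By (4), at most $2^{5N/2}N^b2^{-\Lambda/2}$ graphs $G$ are possible.

Finally, summing over labelings gives
$$\sum_{\text{labelings with }\Lambda>40N}2^{-\Lambda/2}\le2^{-10N}\Big(2+\sum_{j\ge0}2^{-j/4}\Big)^N\le2^{-13N/2}.$$
For a given $b$, each $G'$ therefore comes from at most $N^b2^{-4N}$ bad graphs. By (5), these bad graphs form a fraction at most $2^{-2N}$ of the ensemble. Summing over $b$ proves Theorem 1. ∎

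## Appendix B: Analytic results for cubic graphs

We prove Proposition 4. Here $o(N)$ denotes a quantity whose ratio to $N$ tends to zero as $L\to\infty$, uniformly in $N\ge2^L$.

Put $n=\nu N$ and pair the $3n$ half-edges uniformly. The result is simple with probability bounded away from zero. Conditioned on being simple, it is a uniform cubic graph, and is whp connected [10].

### 1. Reduction to counting forests

Suppose that a simple outcome $G$ contains a chain. Choose maximal forests $F_j$ of $H_j$ with $F_k\subseteq\dots\subseteq F_1$. Then $E(H_j)\setminus F_1$ has $\beta(H_j)$ edges. We can therefore choose
$$M_k\subseteq\dots\subseteq M_1,\qquad M_j\subseteq E(H_j)\setminus F_1,\qquad |M_j|=b_j=\lceil\tau_jN/L\rceil .$$
Put $b=b_1$ and $b_{k+1}=0$. Call the ends of edges of $M_1$ *terminals*, and let $T$ be the union of all paths of $F_1$ between terminals. This forest has no isolated node, at most $2b$ leaves and at most $2b$ nodes of degree three. Cutting it at terminals and at nodes of degree three gives at most $4b$ segments.

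Call a forest in a graph *$r$-thin* if it has no isolated node, has at most $2b$ leaves, and its nodes span at most $r$ further edges. Fix $r$ and $Z$. Let $\mathcal E$ be the event that $G$ is simple, has at most $Z$ forests that are $(r+b)$-thin, and contains a chain whose $T$ is $r$-thin. We claim that
$$\Pr(\mathcal E)\le Z\,2^{-AN+o(N)}. \tag{6}$$

There are $\binom{3n}{2b}=2^{o(N)}$ choices for the set $W$ of half-edges of $M_1$. Fix $W$, and condition on its being paired internally and on the pairing $G^\circ$ of all other half-edges. The pairing of $W$ is then uniform among $(2b-1)!!\ge N^b2^{-o(N)}$ possibilities.

An $r$-thin forest of $G^\circ$ is $(r+b)$-thin in $G$. So either $G^\circ$ contributes nothing to $\mathcal E$, or it offers at most $Z$ choices for $T$.

Label each segment of $T$ by the largest $j$ for which it lies in $F_j$. Label each half-edge of $W$ by the largest $j$ for which its edge lies in $M_j$. There are at most $k^{6b}$ labelings, and the segment labels determine which terminals are connected in each $F_j$. A half-edge with label $j$ then has at most $3N2^{-\lambda_jL}$ possible partners. The number of relevant pairings of $W$ is at most
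$$Zk^{6b}\prod_j\big(3N2^{-\lambda_jL}\big)^{b_j-b_{j+1}}\le Z\,N^b\,2^{-AN+o(N)},$$
which proves (6).

### 2. Arbitrary subgraphs

Take $r=\infty$. A thin forest has at most $4b$ nodes of odd degree, which can be chosen in $2^{o(N)}$ ways. In a connected cubic graph, at most $2^{\beta(G)}=2^{n/2+1}$ edge sets have a prescribed set of odd-degree nodes. We may thus take $Z=2^{n/2+o(N)}$, and (6) proves part (a).

### 3. Induced subgraphs

Now $n=N$. Apply part (a) to the one-step staircase $(\lambda_1,1/\lambda_1)$. It shows that whp every chain has $\beta(H_1)\le r:=N/(\lambda_1L)$. If $H_1$ is induced, every further edge spanned by $T$ lies in $H_1$ and outside $F_1$. Hence $T$ is $r$-thin.

An $(r+b)$-thin forest is determined by its node set $U$ and $o(N)$ omitted edges. All but $o(N)$ nodes of $G[U]$ have degree two. To count such sets with $|U|=\rho N$, choose $U$ and the half-edges leaving it, then pair the internal, leaving and remaining half-edges. Up to a factor $e^{o(N)}$, the expected number is
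$$\binom N{\rho N}3^{\rho N}\,\frac{(2\rho N-1)!!\ ((3-3\rho)N)!\ ((3-4\rho)N-1)!!}{((3-4\rho)N)!\ (3N-1)!!}.$$
By Stirling's formula this is $e^{Ng(\rho)+o(N)}$, where, for $0\le\rho\le3/4$,
$$g(\rho)=\rho\ln2+2(1-\rho)\ln(1-\rho)-\frac{3-4\rho}2\ln\Big(1-\frac{4\rho}3\Big).$$
The derivative $g'(\rho)=\ln\big[2(1-4\rho/3)^2/(1-\rho)^2\big]$ is decreasing. At its zero,
$$\frac{g}{\ln2}=\frac12\lg\frac4{4\sqrt2-3}=0.29514\ldots$$
By Markov's inequality we may take $Z=2^{0.2952N}$ whp, and (6) proves part (b). ∎

## Appendix C: Construction of the rankings

### 1. Finding a small subgraph with many cycles

**Lemma 9.** *Fix $0<\varepsilon\le1$ and let $\ell$ be sufficiently large. Every cubic multigraph on $n>0$ nodes, loops allowed, has a connected subgraph $K$ of minimum degree at least two such that*
$$v(K)\le\max(n2^{-\ell},\ell^2),\qquad e(K)-v(K)\ge\frac{v(K)}{(1+\varepsilon)\ell}.$$

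*Proof.* Any non-empty subgraph satisfying both inequalities suffices. One of its components also satisfies them, and pruning leaves preserves them.

Put $r=\lfloor(1+\varepsilon/2)\ell/2\rfloor$. Fix an integer $q=q(\varepsilon)\ge2$ such that, for large $\ell$,
$$\frac{2qr+1}{q-1}\le(1+\varepsilon)\ell. \tag{7}$$
From each node grow a breadth-first tree to depth $r$.

Suppose that some tree spans $q$ non-tree edges. These edges and the tree paths from their ends to the root form a subgraph with $v\le2qr+1$ and $e-v=q-1$, and we are done. We may therefore assume that each tree has fewer than $2q$ *defective* nodes, meaning non-root nodes of depth below $r$ with fewer than two children.

Suppose next that, in some tree, each of the levels $1,\dots,8q$ has fewer than $2q$ nodes. The ball of radius $8q$ then has $v\le16q^2+1$ nodes. Either no edge leaves it, or $v>8q$ and at most $4q$ edges leave it. In both cases $e-v\ge v/4$, and we are done again.

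Otherwise every tree has a node at depth between 1 and $8q$ that is not defective and has no defective descendant. This node is the top of a complete binary tree of height $h=r-8q$. There are at least $n/(3\cdot2^{8q})$ distinct such nodes. Fix one binary tree for each.

Draw two independent samples, each of $z=\lceil n2^{-\ell}/\ell^2\rceil$ independent uniform nodes. Let $Y$ be the set of tops whose left subtree has a leaf in the first sample and whose right subtree has a leaf in the second. Since $z2^{h-1}/n\le1$, each top belongs to $Y$ with probability at least $(z2^{h-2}/n)^2$. Thus, for a constant $c_q>0$ and large $\ell$,
$$\mathbb E|Y|\ge c_q\,z\,2^{2r-\ell}/\ell^2\ge z\ell^2 .$$

Fix samples with $|Y|\ge z\ell^2$. Start from the sampled nodes, with no edges. Repeat the following step $2qz$ times: choose a node of $Y$ not yet included, and add the path through it between its two sampled leaves.

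Each step adds at most $2r$ nodes and raises $e-v$ by at least one. A new node of $Y$ is always available, since throughout $v\le2z(2qr+1)\le z\ell^2/2$. This also gives the required size bound. At the end $e-v\ge2z(q-1)$, and (7) finishes the proof. ∎

### 2. Breaking a component

We treat both parts of Proposition 3 together. Put $w=2$ for node removal and $w=1$ for edge removal.

**Lemma 10.** *A connected graph of maximum degree at most three, with $n$ nodes and excess $x$, can be broken into components of at most $L^2$ nodes by at most $x/w+O(n/L^2)$ removals.*

*Proof.* Assume $n>L^2$, since otherwise nothing is needed. We first leave at most one cycle per component, using at most $x/w+1$ removals. For edges this is immediate, as it is when $x=0$.

For nodes and $x>0$, suppress the degree-two nodes of the 2-core. This gives a connected cubic multigraph with $2x$ nodes and $3x$ edges. Orient it so that all nodes but at most one have odd out-degree. The standard way is to orient the edges outside a spanning tree arbitrarily, and then fix parities from the leaves inward.

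The out-degrees sum to $3x$, so at most $(x+1)/2$ nodes have out-degree two or more. Remove them. Extend the orientation along the suppressed paths, and direct pendant trees toward the core. Every remaining node has out-degree at most one, so each component has at most one cycle.

In each component that is still larger than $L^2$, one removal destroys the cycle. The resulting trees are broken by repeatedly cutting off a rooted subtree with between $(L^2-1)/2$ and $L^2$ nodes. All this takes $O(n/L^2)$ further removals. ∎

### 3. Detaching the small subgraphs

We may assume that $H$ has maximum degree at most three. For node removal, replace each node of larger degree by a path whose nodes carry one original edge each. This preserves the excess and keeps $O(N)$ nodes. A ranking of the new graph projects, with repetitions skipped, to a ranking of $H$ that is at least as good.

Let $R$ initially be the 2-core of $H$. Its nodes of degree three are *branch nodes*. Paths between branch nodes through nodes of degree two, possibly closed, are *threads*. While $x(R)>0$, the branch nodes and threads form a non-empty cubic multigraph.

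Apply Lemma 9 to this multigraph, and view the result as a subgraph $K$ of $R$, with $v$ branch nodes and excess $x_0$. Exactly $v-2x_0$ half-edges of $R$ at nodes of $K$ do not belong to $K$. While such a half-edge remains, follow its thread in the current $R$ to the branch node $y$ at the other end, and proceed as follows.

1. If $y\in K$, add the thread to $K$.
2. If $y\notin K$ and its other two edges lie on one closed thread, add both threads to $K$.
3. Otherwise remove $y$ (if $w=2$) or one edge of the thread (if $w=1$), and replace $R$ by its 2-core.

Steps 1 and 2 raise $x(K)$ by one. Step 3 leaves $K$ intact and lowers $x(R)$ by exactly $w$.

To check the last claim, note that the removal lowers $e-v$ by $w$, and pruning preserves $e-v$ unless a tree component appears. None appears after the edge removal, since both ends of the thread keep degree two. After removing $y$, a tree component could not contain $K$. It would therefore be attached to $y$ by exactly the other two edges, and a degree count shows that it would form a closed thread. That case was handled in step 2.

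Each step eliminates at least one of the half-edges in question and creates none. At the end $K$ is a component of $R$, and we set it aside as a *piece*. Its excess lies between $x_0$ and $v$. In total, $x(R)$ has fallen by at most
$$x_0+w(v-2x_0)\le wv. \tag{8}$$

### 4. Assembling the ranking

By hypothesis $w^2A<c$. Choose $0<\varepsilon\le1$ so small that
$$w^2(1+\varepsilon)^2(A+k\varepsilon)+k\varepsilon<c. \tag{9}$$
For $j=1,\dots,k$ in turn, detach pieces *of class $j$* using $\ell=(1+\varepsilon)\lambda_jL$. Stop when their total excess reaches
$$w(\tau_j-\tau_{j+1}+\varepsilon)N/L .$$
The subgraphs supplied by Lemma 9 in this phase have at most
$$v_j=\max\big(v(H)\,2^{-(1+\varepsilon)\lambda_jL},\,4L^2\big)$$
branch nodes. Since $L$ is large, $N\ge2^L$ and $\lambda_j<1$, we have $wv_j\le\varepsilon N$ and $L^2v_j\le N2^{-\lambda_jL}$.

By (8) and Lemma 9, a piece of class $j$ and excess $x$ lowers $x(R)$ by at most $w(1+\varepsilon)^2\lambda_jLx$. The last piece of each class lowers it by at most $\varepsilon N$. By (9), the total decrease stays below $cN$. Hence $x(R)$ remains positive and all phases can be completed.

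Let $S$ be the set removed so far. The 2-core of $H-S$ is the disjoint union of the pieces and the final $R$, and
$$w|S|+x(H-S)=x(H). \tag{10}$$
Each piece lies in its own component of $H-S$. Call the piece *good* if this component has at most $L^2$ times as many nodes as the piece has excess. The other pieces have total excess $O(N/L^2)$. The component of a good piece of class $j$ has at most $L^2v_j\le N2^{-\lambda_jL}$ nodes.

Rank $S$ first. Next come the removals given by Lemma 10 for all components without a good piece. Then come those for the good components of class 1, class 2, and so on. Complete the ranking arbitrarily.

Just before class $j$ is treated, all components have at most $N2^{-\lambda_jL}$ nodes. The untouched good pieces have total excess at least $w(\tau_j+\varepsilon)N/L-O(N/L^2)$. By (10) and Lemma 10, the number of removals so far is at most
$$\frac{x(H)}w-(\tau_j+\varepsilon)\frac NL+O\Big(\frac N{L^2}\Big)\le\frac{x(H)}w-\tau_j\frac NL .$$
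This is (2), and Proposition 3 follows. ∎
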